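# A Stability Theory for Randomized Approximation of Metric Space-Valued Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kratsios, Liu, Lassas, de Hoop and Dokmanić avoid the topological obstructions to universal approximation by letting approximators output finitely many Dirac masses, compared in the 1-Wasserstein distance. We determine exactly which obstructions such approximators remove when they must be Lipschitz for the $p$-Wasserstein distance. Let $f$ be a Lipschitz map from a subpolyhedron $A$ of a compact polyhedron $\mathcal X$ to a connected compact polyhedron or manifold $\mathcal Y$. Let $j$ be the least degree in which a real cycle of $A$ bounds in $\mathcal X$ while its image does not bound in $\mathcal Y$. If $p<j+1$, then $f$ has an exact Lipschitz randomized extension with at most $3^{\dim\mathcal X}$ atoms. If $j+1\le p<\infty$, the least Lipschitz constant at accuracy $\varepsilon$ has order $\varepsilon^{1-p/j}$, however many atoms are used. The proof rests on a Stokes formula for finitely supported measure-valued maps and on a three-atom retraction of the ball onto its boundary. We also obtain extension theorems for general metric targets, with the sharp range of $p$ for the Heisenberg groups.

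**Keywords:** Approximation Theory, Wasserstein Distance, Lipschitz Extension, Homology, Metric Spaces.

## 1. Introduction

The classical universal approximation theorems [2, 3] concern maps into Euclidean spaces. Lipschitz data with such values extend to the whole source space, so a model can be both accurate on the data and stable everywhere. Other targets do not allow this. By Brouwer's theorem, no continuous map from a ball to its boundary sphere is close to the identity on that sphere.

Kratsios, Liu, Lassas, de Hoop and Dokmanić [1] proposed a general remedy for topological difficulties of this kind. Their approximators return a finitely supported probability measure on the target $\mathcal Y$. Since the Wasserstein space $\mathcal P_1(\mathcal Y)$ is contractible, the topology of $\mathcal Y$ no longer intervenes. They prove universality and relate the number of Dirac masses to decompositions of the source and target.

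We ask which obstructions finitely many Dirac masses remove if the approximator is also required to be *stable*. If $\hat T$ is $\Lambda$-Lipschitz for the distance $W_p$, then samples at inputs $h$ apart can be coupled so that they differ by more than $\delta$ with probability at most $(\Lambda h/\delta)^p$. Thus $p=2$ expresses mean-square stability and $p=\infty$ almost sure stability. The approximators in the general theorem of [1] shift weight between fixed atoms. On a convex source, such a map is $W_p$-Lipschitz with $p>1$ only if it is constant. We therefore let atoms move, split and merge.

The answer depends on a single integer. For $f:A\to\mathcal Y$ and $A\subseteq\mathcal X$, let $j$ be the least degree of a real cycle in $A$ that bounds in $\mathcal X$ but whose image does not bound in $\mathcal Y$.

**Result 1** (Theorem 3.2, informal statement). *Suppose that $A$, $\mathcal X$ and $\mathcal Y$ are compact polyhedra and $\mathcal Y$ is connected. Among approximators on $\mathcal X$ with finitely many atoms and error at most $\varepsilon$ on $A$, the least $W_p$-Lipschitz constant has order*

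$$
\begin{cases}
O(1), & 1\le p<j+1,\\
\varepsilon^{\,1-p/j}, & j+1\le p<\infty .
\end{cases}
$$

*In the first case, zero error is attained with at most $3^{\dim\mathcal X}$ atoms.*

Randomization therefore removes every obstruction except real homology in degrees at most $p-1$. The transition is abrupt: at $p=j+1$ the blow-up exponent jumps from $0$ to $1/j$. In Brouwer's example we also find the exact number of atoms.

**Result 2** (Theorem 3.4, informal statement). *A $W_p$-Lipschitz randomized retraction of the $n$-ball onto its boundary needs exactly two atoms if $p=1$, and exactly three if $1<p<n$. For $p\ge n$, no finite number suffices.*

The construction with three atoms does not depend on the target, which gives the following.

**Result 3** (Theorem 3.5, informal statement). *If Lipschitz spheres of dimension at most $p-1$ can be filled in a complete metric space $\mathcal Y$, then $\mathcal Y$-valued Lipschitz data in $\mathbb R^n$ have stable randomized extensions with at most $3^n$ atoms. For $1<p<2$, a Polish target has this property exactly when it is quasiconvex.*

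**Relationship to earlier work.** Random projections in $W_1$ are a standard tool for Lipschitz extension [4, 5]. Lavenant [6] extends $W_2$-Lipschitz boundary data consisting of measures on a convex set, with no restriction on supports. The closest results on finite supports concern Darbo's weighted maps [7], which act on homology, and Almgren's maps with $Q$ equal masses, for which De Lellis and Spadaro prove a Stokes formula [8, 9]. In both theories, nearby inputs have nearby supports. For finite $p$, very light atoms may travel arbitrarily fast, and this produces our threshold. To our knowledge, neither the threshold nor the trade-off was previously known.

Several ingredients are borrowed. We use the Dold–Thom theorem [10, 11] and the velocity fields of optimal transport [6, 12]. Our retraction spreads a singularity over a Cantor set. It combines the averaging of singular projections by Hardt and Lin [13], where the same numerical threshold appears for Sobolev maps, with self-similarity in the manner of Kaufman [14] and Wenger and Young [15]. Extension over successive skeleta is classical; see [16].

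**Applications.** We derive:

- a stable transfer principle for manifold targets, which holds in $W_2$ exactly when the first Betti number vanishes;
- a polynomial-time criterion for randomized extendability, whose deterministic counterpart is undecidable;
- extension theorems for Carnot groups with the Carnot–Carathéodory metric, which the barycentric theory of [1] does not cover.

**Outline.** Section 2 fixes the terminology. Section 3 states the theorems, Section 4 gives the applications, and Section 5 contains the proofs.

## 2. Definitions and Background

### 2.1 Randomized Maps

For a metric space $\mathcal Y$, let $\mathcal P^k(\mathcal Y)$ be the set of probability measures supported on at most $k$ points. For $1\le p\le\infty$, the distance $W_p(\mu,\nu)$ is the least $L^p$ norm of $d(y,y')$ over couplings of $\mu$ and $\nu$.

A *randomized map with $k$ atoms* from $\mathcal X$ to $\mathcal Y$ is a map $T:\mathcal X\to\mathcal P^k(\mathcal Y)$. A *randomized map* is such a map for some finite $k$. Its Lipschitz constant for $W_p$ is $\operatorname{Lip}_p(T)$. We identify an ordinary map $f$ with $x\mapsto\delta_{f(x)}$. A *randomized homotopy* is a randomized map on $\mathcal X\times[0,1]$.

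Randomized maps compose by $(S\circ T)(x)=\int S(y)\,T(x)(dy)$, and their numbers of atoms multiply. Mixing couplings gives

$$
\operatorname{Lip}_p(S\circ T)\le \operatorname{Lip}_p(S)\operatorname{Lip}_p(T),
\qquad
W_p\Big(\sum_a w_a\mu_a,\sum_a w_a\nu_a\Big)^p\le\sum_a w_aW_p(\mu_a,\nu_a)^p, \tag{2.1}
$$

with the usual modification for $p=\infty$.

### 2.2 Polyhedra and Symmetric Products

Polyhedra are compact and carry the metric of an ambient Euclidean space. Compact Riemannian manifolds are bi-Lipschitz equivalent to polyhedra. We use the following standard facts.

- Polyhedra are Lipschitz neighbourhood retracts. Hence a continuous map between polyhedra can be deformed to a Lipschitz map, relative to any closed set on which it is already Lipschitz.
- A map into a fixed bounded space that is $\Lambda$-Lipschitz on each simplex of a polyhedron is $C(1+\Lambda)$-Lipschitz.
- For a subpolyhedron $A\subseteq\mathcal X$ there is a Lipschitz retraction

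$$
\mathcal X\times[0,1]\to (A\times[0,1])\cup(\mathcal X\times\{1\}). \tag{2.2}
$$

The symmetric product $\mathrm{SP}^q(\mathcal Y)$ is the space of unordered $q$-tuples. We identify it with the probability measures whose masses are multiples of $1/q$, and metrize it by $W_\infty$. Almgren's embedding [8, Theorem 2.1] lists finitely many linear projections of the tuple, each in increasing order. It is bi-Lipschitz and piecewise linear. So if $\mathcal Y$ is a polyhedron, then $\mathrm{SP}^q(\mathcal Y)$ is one, as is any closed subset described by finitely many linear conditions on the points.

Adding copies of a base point $o$ defines $\mathrm{SP}^\infty(\mathcal Y)=\bigcup_q\mathrm{SP}^q(\mathcal Y)$. Every compact subset lies in a finite stage. We use the Dold–Thom theorem in the following form.

**Dold–Thom** [10, 11]. *For connected based polyhedra $Z,Z'$, based homotopy classes of maps $Z\to\mathrm{SP}^\infty(Z')$ correspond to chain homotopy classes of maps between their reduced integral chain complexes. The correspondence respects sums and compositions. In particular, $\mathrm{SP}^\infty(S^i)$ is a $K(\mathbb Z,i)$.*

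By the universal coefficient theorem, a class that induces zero on rational homology has finite order.

### 2.3 Differentiating Randomized Maps

**Lemma 2.1** (Velocities). *Let $1<p<\infty$, let $U\subseteq\mathbb R^d$ be open, let $B\subseteq\mathbb R^N$ be a closed ball, and let $T:U\to\mathcal P^k(B)$ satisfy $\operatorname{Lip}_p(T)\le L$. For almost every $x$ there are unique matrices $V(x,y)\in\mathbb R^{N\times d}$, indexed by the atoms $y$ of $T(x)$, such that*

$$
D_z\Big|_{z=x}\int g(z,y)\,T(z)(dy)=\int\big(D_zg(x,y)+D_yg(x,y)V(x,y)\big)\,T(x)(dy) \tag{2.3}
$$

*for every $C^1$ function $g$. They satisfy $\|V(x,\cdot)h\|_{L^p(T(x))}\le L|h|$. The law $\Gamma(x)$ of $(y,V(x,y))$ under $T(x)$ depends measurably on $x$.*

The *pullback* of a smooth form $\omega$ on $\mathbb R^N$ is

$$
T^*\omega(x)=\int V(x,y)^*\omega(y)\,T(x)(dy).
$$

It is essentially bounded when $\deg\omega\le p$.

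## 3. Main Results

### 3.1 The Exact Obstruction and Its Cost

**Setting 3.1.**

1. $\mathcal X$ is a polyhedron of dimension $n\ge1$, and $A$ is a nonempty subpolyhedron.
2. $\mathcal Y\subseteq\mathbb R^N$ is a connected polyhedron.
3. $f:A\to\mathcal Y$ is Lipschitz.

The *obstruction degree* $j=j(f)$ is the least $i\ge1$ for which $f_*$ is nonzero on the kernel of $H_i(A;\mathbb R)\to H_i(\mathcal X;\mathbb R)$. We set $j=\infty$ if there is no such $i$. Define

$$
\Lambda_p(f,\varepsilon)=\inf\Big\{\operatorname{Lip}_p(\hat T):\ k\in\mathbb N,\ \ \hat T:\mathcal X\to\mathcal P^k(\mathcal Y),\ \ \sup_{x\in A}W_p(\hat T(x),\delta_{f(x)})\le\varepsilon\Big\}.
$$

The number of atoms in this infimum is unrestricted and may depend on $\varepsilon$.

**Theorem 3.2** (Accuracy versus Stability). *Assume Setting 3.1.*

*(i) If $1\le p<j+1$, then $f$ has a $W_p$-Lipschitz randomized extension to $\mathcal X$ with $(m+1)3^{n-m}\le 3^n$ atoms, where $m=\min\{n,\lfloor p\rfloor\}$. If $j=\infty$, it has a $W_\infty$-Lipschitz extension with $n+1$ atoms.*

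*(ii) If $j+1\le p<\infty$, there are $c,C>0$ such that, for all sufficiently small $\varepsilon>0$,*

$$
c\,\varepsilon^{1-p/j}\le\Lambda_p(f,\varepsilon)\le C\,\varepsilon^{1-p/j}.
$$

*The upper bound is achieved with a number of atoms independent of $\varepsilon$.*

*(iii) If $j<\infty$, then $\Lambda_\infty(f,\varepsilon)=\infty$ for all sufficiently small $\varepsilon$.*

Finite support is essential to the lower bounds. Assign to a point $x$ of the unit disc the uniform measure on the arc of length $2\pi\min\{1,2-2|x|\}$ centred at $x/|x|$. This is a $W_\infty$-Lipschitz extension of the identity of the circle. By (ii), every $\varepsilon$-accurate discretization of it has $W_2$-Lipschitz constant at least $c/\varepsilon$.

### 3.2 The Two Sides of the Threshold

The lower bounds come from a conservation law.

**Theorem 3.3** (Stokes Formula). *Let $T$ be as in Lemma 2.1. If $\omega$ is a smooth $i$-form and $i+1\le p$, then $d(T^*\omega)=T^*(d\omega)$ in the sense of distributions.*

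The next theorem shows that the condition $i+1\le p$ cannot be weakened.

**Theorem 3.4** (Randomized Retractions). *Let $n\ge2$. The least $k$ for which the identity of $S^{n-1}$ extends to a $W_p$-Lipschitz map $B^n\to\mathcal P^k(S^{n-1})$ is $2$ if $p=1$ and $3$ if $1<p<n$. For $n\le p\le\infty$, there is no such $k$.*

### 3.3 General Metric Targets

A metric space is *Lipschitz $r$-connected* with constant $\lambda$ if, for $0\le i\le r$, every $L$-Lipschitz map into it from $S^i$ has a $\lambda L$-Lipschitz extension to $B^{i+1}$. The case $r=0$ is quasiconvexity.

**Theorem 3.5** (Extension with Boundedly Many Atoms). *Let $1\le p<\infty$, and let $\mathcal Y$ be complete and Lipschitz $(\lfloor p\rfloor-1)$-connected with constant $\lambda$. Every $L$-Lipschitz map from a nonempty subset of $\mathbb R^n$ to $\mathcal Y$ has a randomized extension $\hat T$ to $\mathbb R^n$ with $3^{\max\{0,n-\lfloor p\rfloor\}}$ atoms and*

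$$
\operatorname{Lip}_p(\hat T)\le C(n,p,\lambda)L.
$$

*Conversely, if $1<p<2$ and $\mathcal Y$ is Polish, such a bound for $n=1$ implies that $\mathcal Y$ is quasiconvex.*

## 4. Applications

### 4.1 Closed Smooth Manifolds

**Corollary 4.1** (Stable Transfer Principle). *Let $\mathcal Y\subseteq\mathbb R^N$ be a closed connected smooth submanifold. Let $j$ be the least positive degree with $H_j(\mathcal Y;\mathbb R)\ne0$, or $\infty$ if there is none.*

*If $p<j+1$, there are a constant $C$ and a decoder $R:\mathbb R^N\to\mathcal P^{3^N}(\mathcal Y)$ with the following property. For every metric space $Z$, every $K\subseteq Z$, and all maps $g:K\to\mathcal Y$ and $\hat g:Z\to\mathbb R^N$,*

$$
\sup_K W_p(R\circ\hat g,\delta_g)\le C\sup_K|\hat g-g|,
\qquad
\operatorname{Lip}_p(R\circ\hat g)\le C\operatorname{Lip}(\hat g).
$$

*If $j+1\le p<\infty$ and $\varepsilon$ is small, every randomized map from $\mathbb R^N$ to $\mathcal Y$ that is $\varepsilon$-close to the identity on $\mathcal Y$ has $\operatorname{Lip}_p\ge c\varepsilon^{1-p/j}$.*

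*Proof.* Take a cube $\mathcal X$ containing $\mathcal Y$ in its interior, triangulate the pair, and apply Theorem 3.2 to the identity of $A=\mathcal Y$. In the first case, precompose the extension with the nearest-point projection onto the cube. ∎

In the first case, the rate and the stability of any Euclidean approximator, such as a neural network, pass to $\mathcal Y$ through one fixed decoder. Our decoder is in general self-similar, rather than a finite network.

| Target | $j$ | Stable range | Optimal Lipschitz constant for larger finite $p$ |
|---|---|---|---|
| Circle, tori | $1$ | $p<2$ | $\varepsilon^{1-p}$ |
| $S^2$, $\mathbb{CP}^r$ | $2$ | $p<3$ | $\varepsilon^{1-p/2}$ |
| $SO(3)$ | $3$ | $p<4$ | $\varepsilon^{1-p/3}$ |
| $\mathbb{RP}^2$ | $\infty$ | all $p$ | not applicable |

### 4.2 Finite Complexes and Computation

The difficulty of computing with homotopy classes is a principal motivation in [1]. Indeed, it is undecidable whether a simplicial map $A\to\mathcal Y$ extends continuously to $\mathcal X$, even for simply connected $\mathcal Y$ [17]. The obstruction degree, however, is found by Gaussian elimination over $\mathbb Q$. Theorem 3.2 therefore gives the following.

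**Corollary 4.2.** *Fix $1\le p\le\infty$. For simplicial data in Setting 3.1, the existence of a $W_p$-Lipschitz randomized extension is decidable in time polynomial in the number of simplices.*

### 4.3 Non-Smooth Geometries

Carnot groups with the Carnot–Carathéodory metric are complete and geodesic. For $p<2$, Theorem 3.5 thus applies to all of them, including the free nilpotent groups of rough path theory. For the Heisenberg groups we obtain the exact range.

**Corollary 4.3.** *Let $\mathbb H^\ell$ be the Heisenberg group of dimension $2\ell+1$, and let $1\le p<\infty$. Lipschitz maps from subsets of Euclidean spaces to $\mathbb H^\ell$ always have $W_p$-Lipschitz randomized extensions if and only if $p<\ell+1$.*

## 5. Proof of Main Results

Constants denoted by $C$ may change from line to line.

### 5.1 Technical Lemmata

*Proof of Lemma 2.1.* For a Lipschitz function $\psi$, write $I_\psi(z)=\int\psi\,dT(z)$, and let $|\nabla\psi|$ be its pointwise Lipschitz constant. For the finitely many atoms $y$ of $T(x)$,

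$$
|\psi(y')-\psi(y)|\le\big(|\nabla\psi|(y)+\varrho(d(y,y'))\big)\,d(y,y'),
$$

where $\varrho$ is bounded and tends to $0$ at $0$. Integrate against an optimal coupling and apply Hölder's inequality. The conjugate exponent $p'$ is finite, so the term containing $\varrho$ is $o(|z-x|)$. Hence

$$
\limsup_{z\to x}\frac{|I_\psi(z)-I_\psi(x)|}{|z-x|}\le L\,\big\||\nabla\psi|\big\|_{L^{p'}(T(x))}. \tag{5.1}
$$

This estimate holds for any metric on the target.

Apply Rademacher's theorem to $I_\psi$ for a countable dense set of $\psi\in C^1(B)$. Since $\operatorname{Lip}(I_\psi)\le L\sup_B|D\psi|$, at almost every $x$ all the functions $I_\psi$ with $\psi\in C^1$ are differentiable. By (5.1), $DI_\psi(x)$ is a linear function of the covectors $D\psi(y)$ at the atoms. These covectors can be prescribed freely, so duality gives $V$, its uniqueness, and its bound. Formula (2.3) follows using the continuity of $T$.

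Finally, $T(x)(\{y\})V(x,y)$ is the derivative at $x$ of $\int\chi(y')y'\,T(z)(dy')$, where $\chi$ equals $1$ near $y$ and $0$ near the other atoms. Countably many cutoffs suffice, which gives measurability. ∎

**Lemma 5.1** (Forms Vanishing on a Finite Set). *Let $\omega$ be a compactly supported smooth $i$-form on $\mathbb R^N$, with $i\ge1$. For every nonempty set $S$ of at most $k$ points, there is a smooth form $\theta$ such that $\omega-\theta$ is exact and*

$$
|\theta(y)|\le C(\omega,k)\operatorname{dist}(y,S).
$$

*Proof.* Fewer than $k^2$ sufficiently thin equatorial bands cannot cover the unit sphere. So there is a unit vector $e$ with $|e\cdot(a-b)|\ge c|a-b|$ for all $a,b\in S$, where $c=c(k,N)>0$. Choose a smooth $(2/c)$-Lipschitz curve $\gamma:\mathbb R\to\mathbb R^N$ with $\gamma(e\cdot a)=a$ on $S$. Then $\Phi(y)=\gamma(e\cdot y)$ satisfies $|y-\Phi(y)|\le(1+2/c)\operatorname{dist}(y,S)$.

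Since $\Phi$ factors through $\mathbb R$, the form $\Phi^*\omega$ is closed, hence exact. Put

$$
H(y,t)=(1-t)\Phi(y)+ty,\qquad \theta=\int_0^1\iota_{\partial_t}H^*d\omega\,dt .
$$

Cartan's homotopy formula shows that $\omega-\Phi^*\omega-\theta$ is exact. Also $|\theta(y)|\le C|y-\Phi(y)|$. ∎

The next two lemmata share some notation. Fix $i\ge1$ and $o\in S^i$. Identify $Q=[0,1]^i$ with the hemisphere opposite $o$ by a bi-Lipschitz map. The identity of $S^i$ is Lipschitz homotopic to a map $\varphi$ that equals $o$ outside the interior of $Q$. For an axis-parallel cube $Q'\subseteq Q$, let $\varphi_{Q'}$ be the rescaled copy of $\varphi$ on $Q'$, equal to $o$ elsewhere.

A *bubble of mass $a$ on $Q'$* is the function $a(\delta_{\varphi_{Q'}}-\delta_o)$. Adding bubbles of total mass at most one to $\delta_o$ gives a randomized map. Dividing the mass of a bubble does not change this map. Translating or shrinking cubes at bounded speed, with sides bounded below, gives a Lipschitz randomized homotopy.

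**Lemma 5.2** (Three Atoms). *If $1\le p<i+1$, the identity of $S^i$ extends to a $W_p$-Lipschitz map $B^{i+1}\to\mathcal P^3(S^i)$.*

*Proof.* Let $\mathcal G$ be the set of all maps $Q\times[0,1]\to\mathcal P^3(S^i)$ that equal $\delta_\varphi$ on $Q\times\{0\}$ and $\delta_o$ on the rest of the boundary. It is complete in the uniform metric.

It suffices to find a Lipschitz member of $\mathcal G$. Extended by $\delta_o$, and preceded by the homotopy from the identity to $\varphi$, such a map contracts $S^i$ to $\delta_o$. We then place this contraction on the shell $1/2\le|x|\le1$ and use $\delta_o$ inside.

**Step 1 – A self-similar rule.** Since $p<i+1$, we can choose an integer $M\ge2$ with

$$
J:=M(M^i-1)\ge(2M)^p.
$$

Set $\rho=1/(2M)$ and consider the $M^i$ cubes $2\rho a+[0,\rho]^i$, for $a\in\{0,\dots,M-1\}^i$. Call one the *reservoir* and the others *sites*. An open axis-parallel cube of side $\rho$ meets at most one of them.

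Divide the time interval into $2M$ intervals of length $\rho$. Given $G\in\mathcal G$, define $\Theta G\in\mathcal G$ as follows.

- At the start of the first interval, shrink the unit bubble on $Q$ to the reservoir.
- During each odd interval, detach bubbles of mass $1/J$ from the reservoir, one at a time, and translate one to each site.
- During each even interval, keep the reservoir fixed. On each *block*, meaning the product of a site with this interval, use $(1-1/J)\delta_o+G'/J$, where $G'$ is $G$ rescaled to the block.

The boundary values of $G$ make these definitions agree. Each even interval empties the sites, and after $M$ rounds the reservoir is empty too. Outside the blocks, a point is affected by at most one stationary and one moving bubble, so there are at most three atoms, including $o$.

To obtain the same count inside the blocks, restrict $\mathcal G$ to maps having *at most two atoms other than $o$*. This is a nonempty closed subset, and $\Theta$ preserves it. By (2.1), $\Theta$ contracts distances by $J^{-1/p}$. Let $G$ be its fixed point.

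**Step 2 – The fixed point is Lipschitz.** Let $C_0$ bound the Lipschitz constants of the prescribed boundary values, of the maps on the odd time slabs, and of the stationary reservoir maps. Let $e\ge0$ be the least number such that

$$
W_p(G(z),G(z'))\le C_0|z-z'|+e\quad\text{for all }z,z'.
$$

It is finite because the sphere is bounded.

Cut the segment $[z,z']$ at the boundaries of the slabs and blocks. A piece outside the blocks costs at most $C_0$ times its length. So does a piece with both ends on the boundary of a block, because $J^{-1/p}\rho^{-1}\le1$. At most two pieces remain, and each costs at most $C_0$ times its length plus $J^{-1/p}e$. Thus $e\le2J^{-1/p}e\le e/M$, which gives $e=0$. ∎

**Lemma 5.3** (Contraction after a Small Perturbation). *Let $1\le p<\infty$ and $0<s\le1/2$. There is a randomized map $E$ from $S^i$ to itself, with two atoms and $\operatorname{Lip}_p(E)\le Cs^{-1/i}$, such that $(1-s)\,\mathrm{id}+sE$ is joined to $\delta_o$ by a randomized homotopy with $2^i+2$ atoms and*

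$$
\operatorname{Lip}_p\le C\big(1+s^{1/p-1/i}\big).
$$

*The constant $C$ is independent of $s$.*

*Proof.* Let $b$ be the least integer with $2^{-ib}\le s$, and put $a=(1-s)2^{-ib}$. Let $\bar\varphi$ consist of a copy of $\varphi$, reflected in the first coordinate, on each dyadic cube of side $2^{-b}$. Set

$$
E=(a/s)\delta_{\bar\varphi}+(1-a/s)\delta_o.
$$

Then $\operatorname{Lip}_p(E)\le C2^b\le Cs^{-1/i}$. We first keep the summand $sE$ fixed. By (2.1), it contributes at most $Cs^{1/p-1/i}$.

Deform the identity to the unit bubble on $Q$. For $l=0,\dots,b-1$, split each bubble on a dyadic cube of side $2^{-l}$ into $2^i$ equal parts, and shrink these to the children of the cube in time $2^{-l}$. On any one cube, the moving mass is at most $2^{-il}$, and its space and time derivatives are at most $C2^l$. This stage therefore contributes at most

$$
C2^{l(1-i/p)}\le C(1+s^{1/p-1/i}).
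$$

Now each smallest cube carries one bubble and one reflected bubble, both of mass $a$. Compress them into the two halves of the cube. They then form a single bubble modelled on the concatenation of $\varphi$ with its reverse, which has a Lipschitz null-homotopy relative to the boundary. Performed in time $2^{-b}$, these last moves cost at most $Ca^{1/p}2^b\le Cs^{1/p-1/i}$. The total time is bounded independently of $s$, so we may rescale it to one. ∎

**Lemma 5.4** (Splitting the Target into Spheres). *In Setting 3.1, there are spheres $S^{i_1},\dots,S^{i_r}$ of positive dimension and Lipschitz maps*

$$
u_\alpha:\mathcal Y\to\mathrm{SP}^a(S^{i_\alpha}),\qquad v_\alpha:S^{i_\alpha}\to\mathrm{SP}^b(\mathcal Y)
$$

*with the following properties.*

1. *The identity of $\mathcal Y$ and $K=\frac1r\sum_\alpha v_\alpha\circ u_\alpha$ are Lipschitz homotopic in some finite symmetric product of $\mathcal Y$.*
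2. *If $i_\alpha<j$, then $u_\alpha\circ f$ extends to a Lipschitz map $\mathcal X\to\mathrm{SP}^a(S^{i_\alpha})$.*

*Proof.* By Section 2.2 and homotopy extension, it suffices to construct continuous maps and homotopies.

**Step 1 – Matching homology.** Choose homogeneous classes $e_1,\dots,e_{r-1}$ forming a basis of $\tilde H_*(\mathcal Y;\mathbb Z)$ modulo torsion. Let $i_\alpha$ be their degrees, and let $e_\alpha^*$ be dual integral cohomology classes.

If $i_\alpha<j$, then $f^*e^*_\alpha$ vanishes on the real cycles that bound in $\mathcal X$. Hence there is an integer $c\ge1$ such that all these classes $cf^*e_\alpha^*$ extend integrally to $\mathcal X$.

By Dold–Thom, represent $ce_\alpha^*$ and $e_\alpha$ by based maps $u_\alpha$ and $v_\alpha$. Then $u_\alpha\circ f$ extends whenever $i_\alpha<j$. Add a last pair $u_r,v_r$ of constant based maps, with $i_r=1$. By compactness, the $u_\alpha$ and the extensions take values in a common $\mathrm{SP}^a$. Likewise, the $v_\alpha$ take values in a common $\mathrm{SP}^b$, and we may assume that $c$ divides $b$.

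Put $q=rab$, and precompose each $v_\alpha$ with a based self-map of degree $q/c$. The sum of the compositions $v_\alpha\circ u_\alpha$ now consists of $q$ points and acts on reduced rational homology as multiplication by $q$. The same is true of $y\mapsto(y,\dots,y)$. So equal positive multiples of these two maps are homotopic in $\mathrm{SP}^\infty(\mathcal Y)$, hence in a finite stage.

Write $\simeq$ for homotopy through positive measures of constant total mass whose atoms have rational masses with a common denominator. Such homotopies can be added, and scaled by positive rationals. We have shown that, for some rational $\lambda\ge0$,

$$
\mathrm{id}+\lambda\delta_o\simeq K+\lambda\delta_o. \tag{5.2}
$$

**Step 2 – Removing the extra mass.** Up to homotopy, $\mathcal Y$ is a complex with one vertex. By cellular approximation, the diagonal in $\mathcal Y^{\dim\mathcal Y+1}$ therefore deforms to a map that always has some coordinate equal to $o$. Also, $K$ contains $\delta_o/r$. So, for some rational $\kappa>0$, both $\mathrm{id}$ and $K$ are homotopic to maps that contain $\kappa\delta_o$ as a summand.

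Choose an integer $M$ with $(M-1)\kappa\ge\lambda$. In any sum of $M$ maps, each equal to $\mathrm{id}$ or $K$, we can replace one copy of $\mathrm{id}$ by $K$. To do so, deform the other $M-1$ summands until they contain $\lambda\delta_o$, apply (5.2), and undo the deformation. Repeating gives $M\,\mathrm{id}\simeq MK$. ∎

**Lemma 5.5** (Reducing the Number of Atoms). *Let $(Z,A)$ be a polyhedral pair with $\dim(Z\setminus A)\le m$, where $m\ge1$. If $f$ extends continuously to a map $Z\to\mathrm{SP}^q(\mathcal Y)$, then it has a $W_\infty$-Lipschitz randomized extension with $m+1$ atoms.*

*Proof.* We use cells of Fox–Neuwirth type [18]. On each open $d$-simplex of $\mathcal Y$, use its first $d$ barycentric coordinates. Given $\mu\in\mathrm{SP}^q(\mathcal Y)$, list its distinct atoms in each open simplex lexicographically. The *type* of $\mu$ records their number, their masses, and the first coordinate in which each differs from the next.

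The measures of one type form a relatively open convex polytope. Its dimension $D$ is the number of distinct nonempty initial segments of the coordinate vectors, counted simplex by simplex. Thus $D\ge l$, where $l$ is the number of atoms that are not vertices. Let $e$ be the sum, over the atoms, of the dimensions of their open simplices.

The triple $(l,e,D)$, ordered lexicographically, is lower semicontinuous. Indeed, a small perturbation cannot decrease $l$. If it preserves $l$, the atoms correspond bijectively, with equal masses, and their simplices can only grow. If it also preserves $e$, the simplices are unchanged, and distinct initial segments stay distinct. If it preserves $D$ as well, it preserves the type.

The sublevel sets of the triple are therefore polyhedra, each obtained from the preceding one by adding disjoint open cells. A map from $Z$ can be deformed off such a cell of dimension greater than $m$, relative to $A$, provided that $A$ maps into the preceding polyhedron. One makes it miss a point by general position, pushes radially into a regular neighbourhood of the preceding polyhedron, and retracts. Since $l\le1$ on $A$, we can remove all cells with $l>m$ in descending order.

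Now push forward by a map $h\simeq\mathrm{id}_{\mathcal Y}$ sending every vertex to $o$. This gives an extension of $h\circ f$ into the polyhedron $\mathrm{SP}^q(\mathcal Y)\cap\mathcal P^{m+1}(\mathcal Y)$. Homotopy extension and Lipschitz approximation in this polyhedron finish the proof. ∎

### 5.2 Proof of Theorem 3.3

We induct on $i$. The case $i=0$ is Lemma 2.1. Let $i\ge1$. We may assume that $\omega$ has compact support. With $\eta_r$ a standard mollifier supported in $B(0,r)$, put

$$
\Omega_r=d(\eta_r*T^*\omega).
$$

We show that $\Omega_r$ is uniformly bounded and converges almost everywhere to $T^*d\omega$. Dominated convergence then proves the theorem.

**Step 1 – A uniform bound.** Fix $x$, and take $\theta$ from Lemma 5.1 for $S=\operatorname{supp}T(x)$. Since $\omega-\theta$ is exact, the induction hypothesis shows that $T^*(\omega-\theta)$ is closed. Hence

$$
\Omega_r(x)=d(\eta_r*T^*\theta)(x). \tag{5.3}
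$$

The $L^p(T(z))$ norm of $\operatorname{dist}(\cdot,S)$ is at most $W_p(T(z),T(x))$. Because $i+1\le p$, Hölder's inequality gives

$$
|T^*\theta(z)|\le C\int\operatorname{dist}(y,S)\,|V(z,y)|^i\,T(z)(dy)\le CL^{i+1}|z-x|.
$$

As $\|D\eta_r\|_{L^1}\le C/r$, it follows that $|\Omega_r(x)|\le CL^{i+1}$, with $C$ independent of $x$ and $r$.

**Step 2 – Linearizing the coefficients.** The map $\Gamma$ of Lemma 2.1 is bounded and measurable, with values in a separable $p$-Wasserstein space. So, for almost every $x$, the mean of

$$
w(z):=W_p(\Gamma(z),\Gamma(x))
$$

over $B(x,r)$ tends to zero. Fix such an $x$. Constants may now depend on it.

Regard $\theta$ as a map into the space of $i$-covectors. Choose a smooth matrix field $F$ with $F(y)=D\theta(y)V(x,y)$ for $y\in S$, and set

$$
u(z)=\big\|\theta(\cdot)-F(\cdot)(z-x)\big\|_{L^p(T(z))}.
$$

This function is locally Lipschitz and vanishes at $x$. Where $u>0$, apply (2.3) to $u^p$ and use Hölder's inequality. On $\{u=0\}$, the gradient vanishes almost everywhere. We obtain, almost everywhere,

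$$
|Du(z)|\le\big\|D\theta\,V(z,\cdot)-F\big\|_{L^p(T(z))}+C|z-x|\le C\big(w(z)+|z-x|\big).
$$

For the last inequality, note that $(y,V)\mapsto D\theta(y)V-F(y)$ vanishes on the finite support of $\Gamma(x)$. For $y\in B$, its size is at most a constant times the distance to that support.

The functions $h\mapsto u(x+rh)/r$ on the unit ball are therefore uniformly Lipschitz, vanish at $0$, and have gradients tending to zero in $L^1$. They converge uniformly to zero. Thus $u(z)=o(|z-x|)$.

**Step 3 – Identifying the limit.** Using Hölder's inequality and $i+1\le p$ again,

$$
T^*\theta(z)=\int V^*\big[F(y)(z-x)\big]\,\Gamma(z)(dy,dV)+o(|z-x|).
$$

The integrand is a polynomial of degree $i$ in $V$, with coefficients that are smooth in $y$ and linear in $z-x$. Replacing $\Gamma(z)$ by $\Gamma(x)$ therefore changes the integral by at most $C|z-x|w(z)$. So, up to an error whose mean size on $B(x,r)$ is $o(r)$, the form $T^*\theta(x+h)$ equals

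$$
\beta(h)=\sum_{y\in S}T(x)(\{y\})\,V(x,y)^*\big[D\theta(y)V(x,y)h\big].
$$

Apart from its weight, each summand is the linear part of the pullback of $\theta$ by $h\mapsto y+V(x,y)h$. Hence $d\beta=T^*d\theta(x)=T^*d\omega(x)$. By (5.3), $\Omega_r(x)\to T^*d\omega(x)$. ∎

### 5.3 Proof of Theorem 3.2

**Step 1 – Exact extension.** Suppose first that $j=\infty$. By Lemma 5.4, $K\circ f$ extends to $\mathcal X$ and is homotopic to $f$ in a finite symmetric product. So $f$ extends into that symmetric product. Lemma 5.5 then gives a $W_\infty$-Lipschitz extension with $n+1$ atoms.

Now let $p<j+1$, so that $m\le j$. Triangulate $(\mathcal X,A)$, and let $Z$ be the union of $A$ with the $m$-skeleton. The map $H_i(A;\mathbb R)\to H_i(Z;\mathbb R)$ is injective for $i\ge m$. For $1\le i<m$, its kernel is annihilated by $f_*$, since $i<j$. The obstruction degree for $(Z,A)$ is therefore infinite. As above, Lemmata 5.4 and 5.5 extend $f$ to $Z$ with $m+1$ atoms.

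Every remaining simplex has dimension greater than $p$. We treat these simplices in order of dimension, composing the map on each boundary with the randomized retraction of Lemma 5.2. Each dimension multiplies the number of atoms by at most three. This proves (i).

**Step 2 – The upper bound in (ii).** Let $0<s\le1/2$. If $i_\alpha\ge j$, take $E_\alpha$ from Lemma 5.3. Otherwise let $E_\alpha$ be the identity of $S^{i_\alpha}$. On $A$, define

$$
T_0=(1-s)\delta_f+\frac sr\sum_\alpha v_\alpha\circ E_\alpha\circ u_\alpha\circ f .
$$

Then $W_p(T_0,\delta_f)\le s^{1/p}\operatorname{diam}\mathcal Y$.

Applying Lemma 5.4 to the first summand deforms $T_0$ to

$$
\frac1r\sum_\alpha v_\alpha\circ\big((1-s)\,\mathrm{id}+sE_\alpha\big)\circ u_\alpha\circ f .
$$

Lemma 5.3 then deforms each term with $i_\alpha\ge j$ to the constant $v_\alpha(o)$. By Lemma 5.4, the resulting map has a Lipschitz randomized extension to $\mathcal X$ that is independent of $s$.

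By (2.1), both homotopies have Lipschitz constant at most $Cs^{1/p-1/j}$. Their number of atoms is bounded independently of $s$. Glue them to the extension, compose with (2.2), and restrict to $\mathcal X\times\{0\}$. This extends $T_0$ with the same bounds, up to a constant. Taking $s=(\varepsilon/\operatorname{diam}\mathcal Y)^p$ proves the upper bound.

**Step 3 – A vanishing period.** Assume $j+1\le p<\infty$. Let $\hat T$ be a randomized map with error at most $\varepsilon$ on $A$ and $\operatorname{Lip}_p(\hat T)=\Lambda<\infty$. All the following choices are independent of $\hat T$.

Choose a real simplicial $j$-cycle $\zeta$ in $A$ such that $\zeta=\partial\xi$ in $\mathcal X$ and $f_*[\zeta]\ne0$. Since $\mathcal Y$ is a neighbourhood retract, de Rham's theorem gives $\delta>0$ and a compactly supported smooth $j$-form $\omega$ on $\mathbb R^N$ that is closed on the $\delta$-neighbourhood of $\mathcal Y$ and has period $1$ on $f_*[\zeta]$.

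Let $\mathcal X\subseteq\mathbb R^d$. Regular neighbourhoods provide bounded open sets $U_A\subseteq U$, containing $A$ and $\mathcal X$ respectively, and a Lipschitz map $P:U\to\mathcal X$ that fixes $A$ and sends $U_A$ into $A$. Choose a smooth $g:\mathbb R^d\to\mathbb R^N$ with $|g-f\circ P|<\delta/2$ on $U_A$.

Mollify $\zeta$ and $\xi$ with the same kernel. This gives smooth currents $\tilde\zeta=\partial\tilde\xi$, with $\tilde\zeta$ compactly supported in $U_A$ and $\tilde\xi$ in $U$. They can be evaluated on distributional forms. Since $g^*\omega$ is closed on $U_A$, and $g|_A$ is homotopic to $f$ where $\omega$ is closed,

$$
\tilde\zeta(g^*\omega)=1.
$$

All atoms of $G=\hat T\circ P$ lie in $\mathcal Y$, so $G^*d\omega=0$. Theorem 3.3 gives

$$
\tilde\zeta(G^*\omega)=\tilde\xi(dG^*\omega)=0.
$$

**Step 4 – The cost of changing the period.** On $U_A\times(0,1)$, let $H(x,t)$ be the image of $G(x)$ under $y\mapsto y_t=(1-t)g(x)+ty$. This is a Lipschitz randomized map into a bounded set. Let $V$ be the velocity of $G$. By (2.3), the velocity of $H$ at $y_t$ is $(1-t)Dg+tV$ in space and $y-g(x)$ in time.

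The function $I(t)=\tilde\zeta(H(\cdot,t)^*\omega)$ is thus continuous on $[0,1]$, with $I(0)=1$ and $I(1)=0$. Apply Theorem 3.3 to $H$ and take the $dt$-component. Since $\partial\tilde\zeta=0$, we get

$$
I'(t)=\tilde\zeta\big(\iota_{\partial_t}H^*d\omega\big)
$$

in the sense of distributions.

The form $d\omega$ vanishes at $y_t$ unless $|y-f(P(x))|\ge\delta/2$. By Markov's inequality, these atoms have total mass at most $(2\varepsilon/\delta)^p$. Hölder's inequality now yields

$$
1\le C\operatorname*{ess\,sup}_{x\in U_A}\int_{|y-f(P(x))|\ge\delta/2}(1+|V(x,y)|)^j\,G(x)(dy)\le C(1+\Lambda)^j\varepsilon^{p-j}.
$$

The constant does not depend on the number of atoms, because Theorem 3.3 is an identity. This proves the lower bound in (ii).

For (iii), run the same argument with exponent $j+1$. If the $W_\infty$ error is less than $\delta/2$, the last integral vanishes, which is a contradiction. ∎

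### 5.4 Proof of Theorem 3.4

One atom is impossible by Brouwer's theorem. For $p=1$, the map $x\mapsto|x|\delta_{x/|x|}+(1-|x|)\delta_o$ uses two. For $1<p<n$, Lemma 5.2 uses three. For $p\ge n$, apply Theorem 3.2 with $j=n-1$.

It remains to exclude two atoms when $1<p<n$. Suppose that $T$ is such an extension, with $\operatorname{Lip}_p(T)=L$. Near a point where $T$ has two distinct atoms, they remain separated. The mass $a(x)$ of either one satisfies $|a(x)-a(x')|\le C|x-x'|^p$ there, so it is locally constant.

Let $G(x)$ be the uniform measure on the atoms of $T(x)$ of mass at least $1/2$. Where $T$ has two atoms, those retained by $G$ move with speed at most $2L$. Where $T(x)=\delta_y$, we have

$$
W_\infty(G(x'),\delta_y)\le2W_p(T(x'),\delta_y)\le2L|x-x'|.
$$

So the pointwise $W_\infty$-Lipschitz constant of $G$ is at most $2L$ everywhere. Since the ball is convex, $G$ is $W_\infty$-Lipschitz. It extends the identity of the sphere, contrary to Theorem 3.2(iii). ∎

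### 5.5 Proof of Theorem 3.5

Let $f:A\to\mathcal Y$ be the given map. By completeness, we may assume that $A$ is closed. Take a Whitney triangulation of $\mathbb R^n\setminus A$, as in [19]. It is locally finite, and each simplex of positive dimension is uniformly bi-Lipschitz to a ball of radius comparable to its distance from $A$. The constants depend only on $n$.

At each vertex, use the value of $f$ at a nearest point of $A$. This is $CL$-Lipschitz on the endpoints of each edge. Proceed by dimension, preserving a bound $CL$ on each simplex. In dimensions at most $\lfloor p\rfloor$, extend within $\mathcal Y$ by Lipschitz connectivity. In higher dimensions, compose the boundary map with a rescaled retraction from Lemma 5.2. Each of the latter stages at most triples the number of atoms.

Comparison with a vertex gives $W_p(\hat T(x),\delta_{f(a)})\le CL|x-a|$ for all $x$ and all $a\in A$. This proves the Lipschitz estimate between the ends of any segment meeting $A$. For other segments, sum the estimates over the simplices crossed.

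For the converse, let $y\ne y'$. Extending the map $0\mapsto y$, $1\mapsto y'$ gives a $Cd(y,y')$-Lipschitz curve from $\delta_y$ to $\delta_{y'}$. By Lisini's theorem [20], for $p>1$ a $\Lambda$-Lipschitz curve in the $p$-Wasserstein space of a Polish space consists of the marginals of a random absolutely continuous path $\gamma$ with $\mathbb E\int_0^1|\dot\gamma|^p\le\Lambda^p$. Some such path joins $y$ to $y'$ and has length at most $Cd(y,y')$. ∎

### 5.6 Proof of Corollary 4.3

The group $\mathbb H^\ell$ is Lipschitz $(\ell-1)$-connected [21], so Theorem 3.5 applies when $p<\ell+1$.

Let $p\ge\ell+1$. Write $\mathbb H^\ell=\mathbb R^{2\ell+1}$, with coordinates $(a,b,c)$ and contact form $\vartheta=dc-b\cdot da$. The standard Legendrian sphere

$$
f(x_0,x)=(x,\ x_0x,\ -x_0^3/3),\qquad (x_0,x)\in S^\ell,
$$

is a smooth horizontal embedding, hence Lipschitz. Suppose that it has a $W_p$-Lipschitz randomized extension $T$ to $\mathbb R^{\ell+1}$. After precomposing with the projection onto the unit ball, we have $T(z)=\delta_{f(z/|z|)}$ for $|z|\ge1$.

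Choose an open Euclidean ball $O$ containing $f(S^\ell)$. Let $\kappa:\mathbb H^\ell\to S^{2\ell+1}$ be a smooth map that sends the complement of $O$ to a pole and maps $O$ diffeomorphically onto the rest of the sphere. It is Lipschitz for the Carnot–Carathéodory metric. Thus Theorem 3.3 applies to $\kappa\circ T$. Identifying $O$ with its image, we may use it for $T$ and forms compactly supported in $O$.

If the differential of a smooth function vanishes on the horizontal space at a point, then its pointwise Carnot–Carathéodory Lipschitz constant there is zero. By (5.1), the velocities at atoms in $O$ are therefore horizontal. So $T^*(\chi\vartheta)=0$ for every cutoff $\chi$ in $O$, and Theorem 3.3 gives $T^*(\chi\,d\vartheta)=0$. Using countably many cutoffs, we conclude that $V^*d\vartheta=0$ at every atom in $O$, for almost every input.

Each such velocity has isotropic range, and hence rank at most $\ell$. Consequently $dT^*\omega=T^*d\omega=0$ for every $\ell$-form $\omega$ compactly supported in $O$. Testing against a radial cutoff equal to one on the unit ball gives $\int_{S^\ell}f^*\omega=0$ for all such $\omega$. This is impossible, because $f$ is an embedding. ∎
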